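# The Online Best Reply Algorithm for Resource Allocation Problems with Restricted Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online best reply algorithm for resource allocation problems whose cost functions are polynomials of maximum degree $d$ with non-negative coefficients. Its competitive ratio is known to be exponentially larger for arbitrary weights than for unit weights. We ask which weights cause this gap. For every non-empty set $A$ of positive weights, we give an explicit number $\xi(A)$, independent of $d$, such that the $(d+1)$-th root of the competitive ratio on instances with weights in $A$ differs from $\xi(A)d$ by at most $2$. This determines the ratio up to an absolute constant factor and reveals two thresholds. Weights in $[1,\kappa]$ have the same value $\xi=1/\ln 2$ as unit weights if and only if $\kappa\le(\ln 2)^{-1/(1-\ln 2)}\approx 3.30$. Two distinct weights also give $\xi=1/\ln 2$, however far apart they are. For $k\ge3$ distinct weights, the supremum of $\xi$ is $e^{W(1-1/k)}>1/\ln2$, where $W$ is the Lambert-W function. Finally, the algorithm is $(d/\ln2+2)^{d+1}$-competitive for arbitrary weights that arrive in non-increasing order.

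## 1 Introduction

In an online resource allocation problem, weighted requests are revealed one at a time. Each must be assigned, at once and for good, to one of its feasible sets of resources. The cost of a resource per unit of weight is a polynomial in its load, with non-negative coefficients and degree at most $d$. The *best reply algorithm* gives each request the set that is cheapest for it when it arrives. In the language of congestion games, this is a one-round walk from the empty state. Its *competitive ratio* is the worst-case quotient of the resulting total cost and the offline optimum.

Klimm, Schmand and Tönnis [13] showed that weights matter for this algorithm. With arbitrary weights, the competitive ratio is about $(1.763\,d)^{d+1}$. With unit weights, they bound it from above by about $(1.523\,d)^{d+1}$.

Applications often lie between these two cases. Road traffic consists of a few classes of vehicles, and a computing service may offer a short menu of job sizes. Either of the two bounds could be the better guide for such instances. This leads to the question studied here. *How different must the weights be, and how many are needed, before the best reply algorithm does substantially worse than with unit weights?* We answer it for every set of admissible weights.

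### 1.1 Related Work

For arbitrary weights, the competitive ratio is $\Psi_d^{d+1}$, where $\Psi_d$ solves $(d+1)(x+1)^d=x^{d+1}$. The upper bound goes back to Awerbuch et al. [2] for load balancing; see Harks et al. [12] and Klimm et al. [13] for general allocations. Bilò and Vinci [5] showed that it is tight. Klimm et al. proved that $d/W(\frac{d}{d+1})-1\le\Psi_d\le d/W(\frac d{d+1})$.

For unit weights and $d=1$, the ratio is $2+\sqrt5$ [4, 10]. Bilò [3] gave upper bounds for $d\in\{2,3\}$. For general $d$, there is a lower bound of $(d+1)^{d+1}$ by Farzad et al. [11] and an upper bound of $d(\Xi_dd)^{d+1}$ with $\lim_d\Xi_d\approx1.523$ by Klimm et al. [13]. Bilò and Vinci [5] characterize both the weighted and the unweighted ratio by parametrized formulas and show that singleton allocations attain them. The papers [5] and [13] are the closest to ours. We know of no previous analysis of how the ratio depends on the set of weights between these two extremes.

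A different greedy algorithm minimizes the increase in total cost. Caragiannis [7] showed that it is $((d+1)/\ln2)^{d+1}$-competitive for load balancing, and that no deterministic algorithm improves the constant $1/\ln 2$ for arbitrary weights. Li, Li and Nagarajan [14] extended the upper bound to general allocations and resource-dependent degrees.

The range of the weights has been used as a parameter for equilibria. Christodoulou et al. [9] use it to bound the price of stability of approximate equilibria. Van den Bosse et al. [6] determine prices of anarchy of two-player games as functions of the weight ratio. In general games, the price of anarchy is $\Theta(d/\ln d)^{d+1}$ both with and without weights [1].

Our upper bound combines the smoothness technique [1, 15] with one multiplier per request, as in Bilò's primal-dual method [3]. Our lower bound uses layered load balancing instances in the style of Caragiannis et al. [8] and Bilò and Vinci [5]. The new ingredients are the choice of the multipliers and the matching cyclic pattern of weights.

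### 1.2 Our Contribution

Let $\rho_d(A)$ be the competitive ratio on instances with weights in $A$. We define a number $\xi(A)$ between $1/\ln2\approx1.443$ and $1/W(1)\approx1.763$ by a condition on the decreasing sequences in $A$. Theorem 1 states that
$$\xi(A)\,d-2\;\le\;\rho_d(A)^{1/(d+1)}\;\le\;\xi(A)\,d+2$$
for all $d\ge1$ and all non-empty $A\subseteq\mathbb R_{>0}$. Thus $\rho_d(A)=\Theta\big((\xi(A)d)^{d+1}\big)$, with constants independent of $d$ and $A$. The theorem and its proof have the following consequences.

- **Bounded range.** Let $\kappa_0=(\ln2)^{-1/(1-\ln2)}\approx3.3017$. For $\kappa\le\kappa_0$, the ratio for weights in $[1,\kappa]$ is within a constant factor of the unweighted ratio. For every fixed $\kappa>\kappa_0$, it is larger by a factor exponential in $d$ (Theorem 5).
- **Few weights.** Any two weights cost only a constant factor over unit weights. Three suitable weights cost an exponential factor. We determine the supremum of $\xi$ for every number of weights (Theorem 6).
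- **The weighted worst case.** Coming within a constant factor of the ratio for arbitrary weights requires $\Omega(d)$ distinct weights and a range of $d^{\Omega(d)}$. Both bounds are attained (Corollary 7).
- **Sorted requests.** The bound $(d/\ln2+2)^{d+1}$ holds for arbitrary weights in non-increasing order. For weights from $[1,\kappa]$ in non-decreasing order, it holds up to a factor $\kappa^{1-\ln2}$ (Theorem 8).

We do not determine the remaining constant factor, and for small $d$ the earlier upper bounds can be better than ours. The table lists some values of $\xi$, rounded to two decimals.

| Weights | $\xi$ |
|---|---|
| any two weights, or $[1,\kappa_0]$, or $\{1,2,3,4\}$ | 1.44 |
| $[1,10]$ | 1.48 |
| three weights (supremum) | 1.54 |
| $[1,100]$ | 1.55 |
| all powers of two | 1.60 |
| ten weights (supremum) | 1.70 |
| all positive reals | 1.76 |

Some technical lemmas are proved in the appendix.

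## 2 Preliminaries

Throughout, $d\ge1$ is an integer and $p=d+1$. Let $\mathcal C_d$ be the set of polynomials of degree at most $d$ with non-negative coefficients. An instance has a finite set $R$ of resources with cost functions $c_r\in\mathcal C_d$ and a sequence of requests $(w_1,\mathcal S_1),\dots,(w_n,\mathcal S_n)$. Request $i$ has weight $w_i>0$ and feasible allocations $\mathcal S_i\subseteq2^R$.

For an allocation vector $\mathbf S=(S_1,\dots,S_n)$, the load of $r$ is $w_r(\mathbf S)=\sum_{i:r\in S_i}w_i$, and the total cost is
$$C(\mathbf S)=\sum_{r\in R}w_r(\mathbf S)\,c_r(w_r(\mathbf S)).$$
We write $\mathbf S_{<i}$ for the allocations of the first $i-1$ requests. The best reply algorithm chooses $S_i\in\mathcal S_i$ such that
$$\sum_{r\in S_i}w_i\,c_r(w_r(\mathbf S_{<i})+w_i)\le\sum_{r\in S_i'}w_i\,c_r(w_r(\mathbf S_{<i})+w_i)\qquad\text{for all }S_i'\in\mathcal S_i.\tag{1}$$
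Its cost is $\mathrm{ALG}=C(\mathbf S)$, and an optimal allocation vector $\mathbf S^*$ has cost $\mathrm{OPT}$. For non-empty $A\subseteq\mathbb R_{>0}$, let $\rho_d(A)$ be the supremum of $\mathrm{ALG}/\mathrm{OPT}$ over all instances with weights in $A$ and $\mathrm{OPT}>0$. All our results hold for every tie-breaking rule.

The Lambert-W function is the inverse of $x\mapsto xe^x$ on $\mathbb R_{\ge0}$. We put $\omega=W(1)\approx0.567$ and $\alpha=1-\ln2$. For $u\ge0$ and $s,q>0$, let
$$E(u)=\int_0^1e^{-u\tau}\,d\tau,\qquad\gamma_s(q)=\frac{e^s(1-e^{-sq})}{q}=se^sE(sq).$$
The function $E$ is decreasing, and $e^{-u/2}\le E(u)\le1$, where the first bound is Jensen's inequality. The function $\gamma_s(q)$ is continuous, increasing in $s$ and decreasing in $q$. It satisfies $\gamma_s(1)=e^s-1$ and $\lim_{q\to0}\gamma_s(q)=se^s$.

For a sequence $\mathbf v=(v_0,\dots,v_k)$ of weights with $k\ge0$, let
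$$P_s(\mathbf v)=\prod_{j=1}^k\gamma_s(v_j/v_{j-1}).$$
We call $\mathbf v$ a *chain* if it is strictly decreasing. The central quantities of this paper are
$$\sigma(A)=\max\big\{s\in(0,\ln2]:\ s\,P_s(\mathbf v)\le1\text{ for every chain }\mathbf v\text{ in }A\big\},\qquad\xi(A)=\frac1{\sigma(A)}.\tag{2}$$
The value $s=\omega$ is admissible because $\gamma_\omega\le\omega e^\omega=1$. By continuity the maximum exists, and $\omega\le\sigma(A)\le\ln2$. The number $\xi(A)$ is invariant under scaling of $A$ and monotone under inclusion. Moreover, $\xi(\{1\})=1/\ln2$.

## 3 Resource Allocation Problems with a Given Set of Weights

In this section, we show that (2) governs the competitive ratio. The idea is as follows. A bad instance keeps each request away from its optimal resource by filling that resource with earlier requests. These must in turn be kept away from their own optimal resources, and so on.

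We describe one such step by a *type* $(b,\ell,a,n)$, where $a,b>0$ and $\ell,n\in\mathbb N_{\ge1}$. It stands for a resource on which the optimum places $\ell$ requests of weight $b$, while the algorithm places $n$ requests of weight $a$. Its loads are $x=\ell b$ and $y=na$, and its *gain* is
$$\Gamma=\frac{x\,(y+b)^d}{a\sum_{j=1}^n(ja)^d}.$$
This is the cost faced by the blocked requests, divided by the cost that the blocking requests paid on arrival.

Suppose that we want $y/x\approx d/s$ on every resource. Blocking one request by lighter ones then achieves gain $\gamma_s(a/b)$. Blocking many requests at once achieves gain $s$, whatever the weights are. The adversary can therefore descend along a chain, return to its top at the price of a factor $s$, and repeat. This succeeds when $sP_s(\mathbf v)>1$. The upper bound shows that, up to a constant factor, nothing beats the better of this pattern and the pattern with equal weights.

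**Theorem 1.** *For every $d\ge1$ and every non-empty $A\subseteq\mathbb R_{>0}$,*
$$\xi(A)\,d-2\le\rho_d(A)^{1/(d+1)}\le\xi(A)\,d+2.$$
*The lower bound holds even if every request chooses between two single resources and all cost functions are multiples of $x^d$.*

*Proof.* Write $\sigma=\sigma(A)$ and $\xi=\xi(A)$. Lemma 10 provides a function $g:A\to[1,\xi]$ with
$$g(a)\ge g(b)\max\{\sigma,\gamma_\sigma(a/b)\}\qquad\text{for all }a,b\in A.$$
The upper bound follows from Proposition 2 below with $g_i=g(w_i)$, for which $\Lambda=1$.

The lower bound is trivial for $d=1$. Let $d\ge2$, fix $s\in(\sigma,1)$ and put $z=d/s-2>0$. By Lemma 12, for any $a,b>0$ there is a type $(b,\ell,a,n)$ with $y\ge zx$ and gain at least $s$. If $a\le b$, there is also one with $y\ge zx$ and gain at least $\gamma_s(a/b)$.

If $\sigma=\ln2$, take a single type with $a=b\in A$ and gain at least $\gamma_s(1)=e^s-1>1$.

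If $\sigma<\ln2$, then $A$ contains a chain $(v_0,\dots,v_k)$ with $sP_s(\mathbf v)>1$. For $j=1,\dots,k$, take a type with $(b,a)=(v_{j-1},v_j)$ and gain at least $\gamma_s(v_j/v_{j-1})$. Append a type with $(b,a)=(v_k,v_0)$ and gain at least $s$.

In both cases, the product of the gains exceeds $1$. The periodic repetition of these types therefore satisfies the assumptions of Proposition 4 below, which yields $\rho_d(A)\ge z^{d+1}$. Letting $s\downarrow\sigma$ completes the proof. ∎

It remains to prove the propositions. For the upper bound, we add up the inequalities (1) with multipliers that differ between requests.

**Proposition 2.** *Let $\sigma\in[\omega,\ln2]$ and $\xi=1/\sigma$. Consider an instance with cost functions in $\mathcal C_d$ and numbers $g_1,\dots,g_n\ge1$ such that*
$$g_j\ge g_i\max\{\sigma,\gamma_\sigma(w_j/w_i)\}\qquad\text{for all }j<i.\tag{3}$$
*Then $\mathrm{ALG}\le\Lambda\,(\xi d+2)^{d+1}\,\mathrm{OPT}$, where $\Lambda=\max\{1,\sigma\max_ig_i\}$.*

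*Proof.* By splitting resources, we may assume that $c_r(x)=\beta_rx^{m_r}$ with $\beta_r\ge0$ and $0\le m_r\le d$. Define
$$B_r=\sum_{i:r\in S_i}g_iw_i\,(w_r(\mathbf S_{<i})+w_i)^{m_r},\qquad T_r=\sum_{i:r\in S_i^*}g_iw_i\,(w_r(\mathbf S_{<i})+w_i)^{m_r}.$$
Taking $S_i'=S_i^*$ in (1), multiplying by $g_i$ and summing gives $\sum_r\beta_r(T_r-B_r)\ge0$. Let $\lambda=\Lambda(\xi d+2)^p$. It thus suffices to show for each resource $r$ that
$$y^{m+1}+p^2(T_r-B_r)\le\lambda x^{m+1},\tag{4}$$
where $m=m_r$, $y=w_r(\mathbf S)$ and $x=w_r(\mathbf S^*)$.

Since all multipliers are at least $1$, a request that raises the load of $r$ from $t$ to $t'$ contributes at least
$$(m+1)(t'-t)(t')^m\ge (t')^{m+1}-t^{m+1}\tag{5}$$
to $p^2B_r$. This proves (4) when $x=0$.

Let $x>0$ and fix a request $i$ with $r\in S_i^*$. Let $y'=w_r(\mathbf S_{<i})$, and let $B'$ be the part of $B_r$ contributed by requests $j<i$. Put $\mu=\max\{1,\sigma g_i\}\in[1,\Lambda]$ and $h=g_i/\mu\le\xi$. By (3), every $j<i$ satisfies $g_j/\mu\ge\max\{1,h\gamma_\sigma(w_j/w_i)\}$.

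We apply Proposition 3 with $b=w_i$ to the requests placed on $r$ before $i$, with multipliers $g_j/\mu$. Multiplying the result by $\mu$ and using $1\le\mu\le\Lambda$, we obtain
$$(y')^{m+1}+p^2\big(g_ix(y'+w_i)^m-B'\big)\le\lambda x^{m+1}.$$
By (5), we have $p^2(B_r-B')\ge y^{m+1}-(y')^{m+1}$. Therefore
$$y^{m+1}+p^2\big(g_ix\,(w_r(\mathbf S_{<i})+w_i)^m-B_r\big)\le\lambda x^{m+1}.$$
Averaging over all $i$ with $r\in S_i^*$, with coefficients $w_i/x$, gives (4). ∎

The next proposition is the smoothness inequality for a single resource.

**Proposition 3.** *Let $\sigma\in[\omega,\ln2]$, $\xi=1/\sigma$, $m\in\{0,\dots,d\}$, $0<b\le x$ and $0\le h\le\xi$. Let $a_1,\dots,a_n>0$ with $n\ge0$, and put $y_j=a_1+\dots+a_j$ and $y=y_n$. If $h_j\ge\max\{1,h\gamma_\sigma(a_j/b)\}$ for all $j$, then*
$$y^{m+1}+p^2\Big(hx(y+b)^m-\sum_{j=1}^nh_ja_jy_j^m\Big)\le(\xi d+2)^p\,x^{m+1}.\tag{6}$$

*Proof.* We first treat $m=d$. By homogeneity we may assume $x=1$, so that $b\le1$. Denote the left-hand side of (6) by $D$. We will repeatedly use the tangent inequality
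$$z^p+pz^d(Z-z)=pZz^d-dz^p\le Z^p\qquad(z,Z\ge0).\tag{7}$$

Let $\theta=\sigma h\in[0,1]$ and $u=\min\{db/y,\sigma\}$, with $u=\sigma$ if $y=0$. Put $M=\max\{1,\theta e^u\}$. We claim that
$$p\sum_jh_ja_jy_j^d\ge My^p.\tag{8}$$
Let $q_j=a_j/b$. Since $da_j/y_j\ge da_j/y\ge uq_j$, we have
$$y_j^p-y_{j-1}^p=pa_jy_j^d\int_0^1\Big(1-\frac{\tau a_j}{y_j}\Big)^d\,d\tau\le pa_jy_j^d\,E(uq_j).$$
The function $t\mapsto e^tE(tq_j)=\int_0^1e^{t(1-\tau q_j)}\,d\tau$ is convex, so on $[0,\sigma]$ it is largest at an endpoint. Hence
$$\theta e^uE(uq_j)\le\max\{\theta,\ h\gamma_\sigma(q_j)\}\le h_j.$$
We also have $E(uq_j)\le1\le h_j$. Together these give $M(y_j^p-y_{j-1}^p)\le ph_ja_jy_j^d$, and summing proves (8). It follows that
$$D\le y^p+\theta\xi p^2(y+b)^d-pMy^p.\tag{9}$$
We distinguish three cases. Note that $\xi p\le\xi d+2$.

**Case 1: $y\ge\xi p$.** Here $u=db/y$, so $\theta(y+b)^d\le\theta e^uy^d\le My^d$. Using $M\ge1$ and (7), we get
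$$D\le y^p+pMy^d(\xi p-y)\le y^p+py^d(\xi p-y)\le(\xi p)^p.$$

In the other two cases, $y<\xi p$. Replacing $M$ by $\theta e^u$ in (9) gives an upper bound that is affine in $\theta\in[0,1]$. At $\theta=0$ it equals $y^p<(\xi p)^p$. It therefore suffices to bound its value at $\theta=1$, which is
$$F=\xi p^2(y+b)^d-(pe^u-1)y^p.$$
We have $pe^u-1\ge d(1+u/d)^p$, because the two sides agree at $u=0$ and their derivatives satisfy $pe^u\ge p(1+u/d)^d$. With $\bar y=(1+u/d)y$, this gives
$$F\le\xi p^2(y+b)^d-d\,\bar y^{\,p}.$$

**Case 2: $\xi db\le y<\xi p$.** Here $u=db/y$ and $\bar y=y+b$. By (7), $F\le(\xi p)^p$.

**Case 3: $y<\xi db$.** Here $u=\sigma$. Put $z=y+1\ge y+b$, so that $d(\bar y-z)=\sigma z-\sigma-d$. By (7), $\bar y^{\,p}\ge z^p+pz^d(\bar y-z)$. Hence
$$F\le p(\xi p+d+\sigma)z^d-(d+\sigma p)z^p=K\,(pZz^d-dz^p),$$
where $K=1+\sigma p/d$ and $Z=(\xi p+d+\sigma)/K$. By (7) and Lemma 11, $F\le KZ^p\le(\xi d+2)^p$.

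This proves (6) for $m=d$. To treat smaller degrees, let $\phi(m)=(\xi m+2)^{m+1}/(m+1)^2$. For $m\ge1$,
$$\frac{\phi(m+1)}{\phi(m)}\ge(\xi(m+1)+2)\Big(\frac{m+1}{m+2}\Big)^2\ge4\cdot\frac49>1.$$
For $1\le m<d$, take the inequality just proved, with $m$ in place of $d$, and multiply it by $p^2/(m+1)^2\ge1$. This bounds the left-hand side of (6) by $p^2\phi(m)x^{m+1}\le p^2\phi(d)x^{m+1}$, as required. For $m=0$, the left-hand side is at most $y+p^2(\xi x-y)\le p^2\xi x$, and $\xi\le2\le\phi(1)\le\phi(d)$. ∎

For the lower bound, we turn a sequence of types into an instance.

**Proposition 4.** *Let $z>0$, and let $(b_t,\ell_t,a_t,n_t)_{t\ge1}$ be types with loads $x_t,y_t$ and gains $\Gamma_t$. Suppose that $b_{t+1}=a_t$ and $y_t\ge zx_t$ for all $t$, and that $\eta^{-N}\Gamma_1\cdots\Gamma_N\to\infty$ for some $\eta>1$. Then there are instances $I_N$ with*
$$\liminf_{N\to\infty}\frac{\mathrm{ALG}(I_N)}{\mathrm{OPT}(I_N)}\ge z^{d+1}.$$
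*In $I_N$, the requests arrive in blocks of weights $a_N,a_{N-1},\dots,a_1$, each request chooses between two single resources, and $c_r(x)=\beta_rx^d$ with $\beta_r>0$.*

*Proof.* The resources are arranged in levels $1,\dots,N+1$. Level $1$ has $\ell_2\cdots\ell_N$ resources with coefficient $1$. For each resource $r$ on a level $t\le N$, there are requests $(r,1),\dots,(r,n_t)$ of weight $a_t$. Request $(r,j)$ can use either $r$ or one *alternative* resource on level $t+1$. We call $\pi=\beta_r(ja_t)^d$ its *price*.

For $t<N$, partition the requests of level $t$ into groups of $\ell_{t+1}$ requests of equal price. A group of price $\pi$ shares one new alternative, whose coefficient is
$$\frac{\eta\,\pi}{(y_{t+1}+b_{t+1})^d}.$$
The partition exists because, by induction, the multiplicity of every coefficient on level $t$ is divisible by $\ell_{t+1}\cdots\ell_N$. A request of level $N$ with price $\pi$ gets a private alternative with coefficient $\eta\pi/a_N^d$.

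The requests arrive level by level, from $N$ down to $1$, and for each $r$ in the order of increasing $j$. We claim that $(r,j)$ is assigned to $r$. By induction, when it arrives, $r$ has load $(j-1)a_t$. Its alternative has load $y_{t+1}$ if $t<N$, and load $0$ if $t=N$. The costs per unit of weight are thus $\pi$ on $r$ and $\eta\pi>\pi$ on the alternative, which proves the claim.

Let $M_t$ be the sum of the coefficients on level $t$, and let $B_t=M_ta_t\sum_{j=1}^{n_t}(ja_t)^d$. Then $\mathrm{ALG}=\sum_{t=1}^NM_ty_t^p\ge B_1$. For $t<N$, summing the definition of the coefficients over all groups gives
$$\Gamma_{t+1}B_{t+1}=M_{t+1}x_{t+1}(y_{t+1}+b_{t+1})^d=\eta B_t.$$
Hence $B_N/B_1=\eta^{N-1}/(\Gamma_2\cdots\Gamma_N)\to0$. Assigning every request to its alternative shows that
$$\mathrm{OPT}\le\sum_{t=2}^NM_tx_t^p+\eta B_N\le\Big(z^{-p}+\eta\frac{B_N}{B_1}\Big)\mathrm{ALG},$$
and the proposition follows. ∎

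## 4 Resource Allocation Problems with Similar or Few Weights

We now evaluate $\xi(A)$. By Theorem 1, two sets with the same value of $\xi$ have competitive ratios within an absolute constant factor of each other. For two fixed sets with different values, the quotient is exponential in $d$. We begin with intervals.

**Theorem 5.** *For $\kappa>1$, the number $\sigma([1,\kappa])$ is the largest $s\in(0,\ln2]$ with*
$$s\kappa\Big(e^s\big(1-e^{-s\kappa^{-1/k}}\big)\Big)^k\le1\qquad\text{for all integers }k\ge1.\tag{10}$$
*We have $\xi([1,\kappa])=1/\ln2$ if and only if $\kappa\le\kappa_0=(\ln2)^{-1/(1-\ln2)}$. Moreover, $\xi([1,\kappa])<1/\omega$ for every $\kappa$, and as $\kappa\to\infty$,*
$$\xi([1,\kappa])=\frac1\omega-\frac{1+o(1)}{1+\omega}\cdot\frac{\ln\ln\kappa}{\ln\kappa}.\tag{11}$$

*Proof.* Let $L=\ln\kappa$ and $f_s(t)=\ln\gamma_s(e^t)$. The function $f_s$ is decreasing, and it is concave by Lemma 9. For a chain $(v_0,\dots,v_k)$ in $[1,\kappa]$ with $k\ge1$, the numbers $\ln(v_j/v_{j-1})$ sum to at least $-L$. Jensen's inequality gives $\ln P_s(\mathbf v)\le kf_s(-L/k)$, with equality for $v_j=\kappa^{1-j/k}$. This proves (10).

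For $s=\ln2$, Lemma 9 gives $f_s(0)=0$ and $f_s'(0)=-\alpha$. By concavity, $kf_s(-L/k)\le\alpha L$, and the left-hand side tends to $\alpha L$ as $k\to\infty$. So $s=\ln2$ satisfies (10) if and only if $\kappa^\alpha\ln2\le1$, that is, $\kappa\le\kappa_0$.

To prove (11), write $\sigma=\sigma([1,\kappa])$ and $\delta(s)=s+\ln s$. The function $\delta$ is increasing and $\delta(\omega)=0$. Condition (10) reads
$$\ln s+k\,\delta(s)+k\ln E\big(se^{-L/k}\big)\le0.\tag{12}$$
Take $s=\sigma$ and $k=\lfloor L/\ln L\rfloor$. Then $ke^{-L/k}\le1/\ln L$, so the last term of (12) is $o(1)$. Since $-\ln\sigma\le-\ln\omega=\omega$, we obtain $\delta(\sigma)\le(\omega+o(1))\ln L/L$.

Conversely, fix $\varepsilon\in(0,1)$ and define $s$ by $\delta(s)=(1-\varepsilon)\omega\ln L/L$. Then $s\to\omega$ as $L\to\infty$. For $k\le(1+\varepsilon)L/\ln L$, the left-hand side of (12) is at most $\ln s+(1-\varepsilon^2)\omega$, which is negative for large $L$. For all larger $k$,
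$$\ln E\big(se^{-L/k}\big)\le\ln E\big(sL^{-1/(1+\varepsilon)}\big)=-\Big(\frac\omega2+o(1)\Big)L^{-1/(1+\varepsilon)},$$
which is less than $-\delta(s)$ for large $L$. So (12) holds for all $k$ once $L$ is large, and then $\sigma\ge s$.

We conclude that $\delta(\sigma)\sim\omega\ln L/L$. Since $\delta'(\omega)=(1+\omega)/\omega$ and $1/\omega-1/\sigma\sim(\sigma-\omega)/\omega^2$, this gives (11). Finally, (11) and monotonicity in $\kappa$ imply $\xi([1,\kappa])<1/\omega$ for every $\kappa$. ∎

If we restrict the number of weights instead of their range, the worst case has a closed form.

**Theorem 6.** *Every non-empty set $A$ of at most two weights has $\xi(A)=1/\ln2$. For $k\ge3$,*
$$\sup_{1\le|A|\le k}\xi(A)=e^{W(1-1/k)}>\frac1{\ln2}.$$

*Proof.* For $k\ge2$, let $s_k$ be the positive solution of $s(se^s)^{k-1}=1$. Note that $s_k>\omega$. If $|A|\le k$ and $\omega\le s\le s_k$, then $se^s\ge1$, so every chain in $A$ satisfies
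$$sP_s(\mathbf v)\le s(se^s)^{k-1}\le1.$$
If $s>s_k$, then the chain $(1,q,\dots,q^{k-1})$ has $sP_s(\mathbf v)=s\gamma_s(q)^{k-1}>1$ for small $q>0$. Thus the infimum of $\sigma(A)$ over sets of at most $k$ weights is $\min\{\ln2,s_k\}$.

We have $2(\ln2)^2\approx0.96$, $4(\ln2)^3\approx1.33$ and $2\ln2>1$. Hence $s_2>\ln2$, and $s_k<\ln2$ for all $k\ge3$. With $\theta=1-1/k$, the equation for $s_k$ is $s_ke^{\theta s_k}=1$. It gives $\theta s_k=W(\theta)$ and $1/s_k=e^{W(\theta)}$. ∎

Letting $k\to\infty$ gives $\xi(\mathbb R_{>0})=1/\omega$, in agreement with the known growth of $\Psi_d$. Since Theorem 1 is uniform in $A$, we can also let the weights depend on $d$.

**Corollary 7.** *Let $(A_d)$ be a sequence of weight sets with $\rho_d(A_d)=\Omega(\rho_d(\mathbb R_{>0}))$ as $d\to\infty$. Then $|A_d|=\Omega(d)$ and $\sup A_d/\inf A_d\ge d^{\Omega(d)}$. The sets $A_d=\{1,d,d^2,\dots,d^d\}$ satisfy the hypothesis.*

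*Proof.* By Theorem 1, the hypothesis is equivalent to $1/\omega-\xi(A_d)=O(1/d)$. The derivative of $e^{W(x)}$ is $1/(1+W(x))$, so $1/\omega-e^{W(1-1/k)}=\Theta(1/k)$. Theorem 6 now gives $|A_d|=\Omega(d)$.

For those $d$ for which the range $\kappa=\sup A_d/\inf A_d$ is finite, Theorem 5 gives $\kappa\to\infty$ and $\ln\kappa/\ln\ln\kappa=\Omega(d)$. Hence $\ln\kappa=\Omega(d\ln d)$.

For the last claim, let $d\ge2$ and $\sigma=\sigma(A_d)$. Applying (2) to the chain $(d^d,\dots,d,1)$ and using $E(u)\ge e^{-u/2}$ gives $\ln\sigma+d(\sigma+\ln\sigma)-\sigma/2\le0$. Therefore $\sigma+\ln\sigma=O(1/d)$, and so $\sigma-\omega=O(1/d)$. ∎

Other sets are evaluated in the same way. For the set of all powers of two, the condition in (2) is equivalent to $\gamma_s(1/2)\le1$, which gives $\sigma=2\ln\frac{1+\sqrt3}2$.

For a finite set, a single product decides whether $\xi=1/\ln 2$. Indeed, $f_{\ln2}$ is concave and vanishes at $0$, so adding a weight to a chain never decreases $P_{\ln2}$. It thus suffices to test the chain of all weights. The value of $\ln2\cdot P_{\ln2}$ is about $0.975$ for $\{1,2,3,4\}$ and about $1.037$ for $\{1,2,3,4,5\}$. The first set therefore behaves like unit weights, while the second is exponentially worse.

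## 5 Resource Allocation Problems with Sorted Weights

The instances that separate $[1,\kappa]$ from unit weights pass through the same weights again and again. The next theorem shows that a single monotone pass through a bounded range cannot produce an exponential gap. For decreasing weights, no bound on the range is needed.

**Theorem 8.** *Consider the best reply algorithm with cost functions in $\mathcal C_d$.*

1. *If $w_1\ge\dots\ge w_n$, then $\mathrm{ALG}\le(d/\ln2+2)^{d+1}\,\mathrm{OPT}$.*
2. *If $1\le w_1\le\dots\le w_n\le\kappa$, then $\mathrm{ALG}\le\max\{1,(\kappa/\kappa_0)^{1-\ln2}\}\,(d/\ln2+2)^{d+1}\,\mathrm{OPT}$.*
3. *For $d\ge2$ and non-decreasing weights with no bound on their range, the competitive ratio is at least $(d/\omega-2)^{d+1}$.*

*Proof.* For the first two parts, we use Proposition 2 with $\sigma=\ln2$. In part 1, take $g_i=1$. Condition (3) holds because $\gamma_{\ln2}(q)\le1$ for $q\ge1$.

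In part 2, take $g_i=(\kappa/w_i)^\alpha$. For $j<i$, Lemma 9 gives
$$g_j/g_i=(w_j/w_i)^{-\alpha}\ge\max\{1,\gamma_{\ln2}(w_j/w_i)\},$$
so (3) holds. Moreover, $\sigma g_i\le\kappa^\alpha\ln2=(\kappa/\kappa_0)^\alpha$.

For part 3, fix $s\in(\omega,1)$ and choose $q\in(0,1)$ with $\gamma_s(q)>1$. Lemma 12 gives types with $b_t=q^{t-1}$, $a_t=q^t$, $y_t\ge(d/s-2)x_t$ and $\Gamma_t\ge\gamma_s(q)$. The instances of Proposition 4 then have non-decreasing weights. Letting $s\downarrow\omega$ proves the claim. ∎

Unit weights are sorted in both directions. By Theorem 1, part 1 is therefore tight up to an absolute constant factor, and part 2 up to a factor depending only on $\kappa$.

## A Appendix

### A.1 Lemmas for the Upper Bound

**Lemma 9.** *For $s>0$, the function $f_s(t)=\ln\gamma_s(e^t)$ is concave on $\mathbb R$. Moreover, $f_{\ln2}(0)=0$, $f_{\ln2}'(0)=-\alpha$, and $\gamma_{\ln2}(q)\le q^{-\alpha}$ for all $q>0$.*

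*Proof.* With $u=se^t$, we have $f_s'(t)=u/(e^u-1)-1$. This is decreasing in $t$, because $(e^u-1)/u$ is increasing in $u$. The values at $0$ follow by substitution. The last claim says that $f_{\ln2}$ lies below its tangent at $0$. ∎

**Lemma 10.** *Let $A\subseteq\mathbb R_{>0}$ be non-empty, $\sigma=\sigma(A)$ and $\xi=\xi(A)$. There is a function $g:A\to[1,\xi]$ with $g(a)\ge g(b)\max\{\sigma,\gamma_\sigma(a/b)\}$ for all $a,b\in A$.*

*Proof.* We first show that $P_\sigma(\mathbf v)\le\xi$ for every finite sequence $\mathbf v$ in $A$, decreasing or not. For chains, this is (2). If $\mathbf v$ is not a chain, let $j$ be the first index with $v_{j+1}\ge v_j$. By induction on the length, it suffices to show that deleting $v_j$ does not decrease $P_\sigma$.

If $j=0$, the deletion removes the factor $\gamma_\sigma(v_1/v_0)\le\gamma_\sigma(1)=e^\sigma-1\le1$.

If $j>0$, let $t=\ln(v_j/v_{j-1})<0$ and $t'=\ln(v_{j+1}/v_j)\ge0$. The points $0$ and $t+t'$ lie in $[t,t']$ and have the same sum as its endpoints. Concavity and $f_\sigma(0)\le0$ give
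$$f_\sigma(t)+f_\sigma(t')\le f_\sigma(0)+f_\sigma(t+t')\le f_\sigma(t+t'),$$
as required.

Now let $g(a)$ be the supremum of $P_\sigma(\mathbf v)$ over all finite sequences in $A$ that end in $a$. We have just shown that $g(a)\le\xi$, and the sequence $(a)$ gives $g(a)\ge1$. Hence $g(a)\ge1\ge\sigma g(b)$. Appending $a$ to the sequences that end in $b$ gives $g(a)\ge\gamma_\sigma(a/b)g(b)$. ∎

**Lemma 11.** *Let $\sigma\in[\omega,\ln2]$, $\xi=1/\sigma$, $K=1+\sigma p/d$ and $Z=(\xi p+d+\sigma)/K$. Then $KZ^p\le(\xi d+2)^p$.*

*Proof.* Bernoulli's inequality gives $K\le(1+\sigma/d)^p$, so it suffices to show $(1+\sigma/d)Z\le\xi d+2$. Since $\xi p+d+\sigma=\xi dK+(\xi+\sigma-1)$, we have
$$\Big(1+\frac\sigma d\Big)Z=\xi d+1+(\xi+\sigma-1)\,\frac{d+\sigma}{d+\sigma+\sigma d}.$$
The last term is decreasing in $d$, and for $d=1$ it equals $(1+\sigma^3)/(\sigma+2\sigma^2)$. This is at most $1$, because $\sigma+2\sigma^2-\sigma^3$ is increasing on $[0,1]$ and exceeds $1$ already at $0.56<\omega$. ∎

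### A.2 A Lemma for the Lower Bound

**Lemma 12.** *Let $0<s<d/2$ and $a,b>0$. There is a type $(b,\ell,a,n)$ with $y\ge(d/s-2)x$ and $\Gamma\ge s$. If $a\le b$, there is also one with $y\ge(d/s-2)x$ and $\Gamma\ge\gamma_s(a/b)$.*

*Proof.* For the first claim, let $n=\lfloor d\ell b/(sa)\rfloor$ and $\ell\to\infty$. Then $y/x\to d/s$ and $a\sum_{j=1}^n(ja)^d\sim y^p/p$. Hence $\Gamma\to ps/d>s$, and every sufficiently large $\ell$ works.

For the second claim, let $q=a/b\le1$ and $\ell=1$. Choose the largest integer $n$ with $na+b\le db/s$. Since $d/s>2$, we have $n\ge1$. Maximality gives $y/x>d/s-1-q\ge d/s-2$. For $0\le i<n$,
$$\Big(\frac{y-ia}{y+b}\Big)^d\le\exp\Big(-\frac{d(b+ia)}{y+b}\Big)\le e^{-s(1+iq)}.$$
Summing over $i$, we obtain
$$\frac1\Gamma=q\sum_{i=0}^{n-1}\Big(\frac{y-ia}{y+b}\Big)^d\le\frac{qe^{-s}}{1-e^{-sq}}=\frac1{\gamma_s(q)}.\qquad∎$$
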